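# Expanding Without a Hop Counter: Lower Bounds for Similarity-Filtered Knowledge Graph Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

Shirzad et al. (2026) separate dense retrieval from query-conditioned message passing on the task of following $L$ relations through a graph with $k$ relation types. Their positive result assumes that the candidate subgraph contains the reasoning path. We ask how large that subgraph must be when their own expansion rule builds it.

For one seed, fixed per-hop quotas, and embeddings computed from radius-$\rho$ neighborhoods, we find the exact quotas needed to keep the path on every locally tree-like query. At hop $\rho+i$ the quota is $i!$ for $i\le k$, and $k!\,k^{i-k}$ afterwards.

We then allow embeddings that are arbitrary functions of a large random graph, additional dense seeds, and quotas chosen by an oracle. Fix $\delta>0$ and let $K=\min\{k,L\}$ be large. Success probability $\delta$ on an explicit query distribution requires either $k^{(1-\delta)L}$ bits per embedding or $\exp(\Omega(K/\log K))$ candidates. With oracle quotas, $\exp(O(K\log K\log L))$ candidates suffice. If rejected nodes remain candidates in later rounds, we prove an asymptotically tight trade-off between embedding length $m$ and budget $b$: $\log_k m+\log_K b\ge(1-\delta)L$. Letting the relation score depend on the hop number avoids all these bounds.

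## 1 Introduction

Retrieval systems for knowledge graphs often run an expressive model on a small subgraph chosen by a cheap search. SeedER (Shirzad et al., 2026) is a recent example. It finds seed nodes, expands them with a rule called K-hop-with-filtering, and passes the result to a graph transformer.

Its authors motivate this design with *relation tracing*: given a source node and $L$ relation types, find the node reached by following them in order. On $n$-node graphs, with queries of logarithmic length and a fixed output size, they show that dense retrieval needs $\Omega(n\log n)$ bits per node. A message-passing network of width $O(Lk)$ solves the same task, provided its input contains the path. They state this condition explicitly and study candidate coverage in experiments.

For the separation to apply to the whole pipeline, the expansion step must meet the condition with a small budget. That step scores an edge by adding the query's similarities to its two endpoints and to its relation type. These similarities do not change from hop to hop, although the relation we need does. Good node embeddings might compensate by telling the search how far along the path it is. We prove limits on how much they can do so.

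For text embeddings and embeddings from a shallow graph neural network (GNN), we determine the worst-case budget exactly, assuming one seed and fixed quotas. It grows factorially with the number of hops, until each hop costs as much as unfiltered expansion. Each GNN layer saves one hop, whatever its width.

For arbitrary embeddings, we prove an average-case bound that allows dense seeds and lets an oracle choose the quotas. On random graphs with $k=L=\Theta(\log n/\log\log n)$ and a suitably small constant, $L$ rounds of expansion need either $n^{\Omega(1)}$ bits per embedding or $n^{\Omega(1/(\log\log n)^2)}$ candidates. On the same instances, the message-passing network needs only polylogarithmic width and the $L+1$ path nodes. The polylogarithmic guarantee for the last stage therefore cannot be extended to the pipeline.

## 2 Background and Problem Setting

**Relation tracing.** We use the graphs of Shirzad et al. (2026, Definition C.1). The nodes are $[n]$, and $k\ge2$ permutations $\sigma_1,\dots,\sigma_k$ define edges $v\to\sigma_j(v)$ of type $j$. A *random graph* has independent uniform permutations. A query is $q=(s,r)$ with $s\in[n]$ and $r\in[k]^L$. Its path is $v_0=s$, $v_h=\sigma_{r_h}(v_{h-1})$, and its answer is $v_L$. Throughout, $K=\min\{k,L\}$.

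For a word $u$ in the letters $j$ and $j^{-1}$, let $\sigma_u(v)$ be the node reached from $v$ by reading $u$ from left to right. A word is *positive* if it has no inverse letters, and *reduced* if no letter is adjacent to its inverse. Let $W_x$ be the set of reduced words of length at most $x$, so $|W_x|\le(2k+1)^x\le(3k)^x$. A node $v$ is *$x$-clean* if $u\mapsto\sigma_u(v)$ is injective on $W_x$. This is our meaning of locally tree-like.

**Filters.** After seeing the graph, but before seeing the query, a *filter* assigns a binary string to each node and each relation type. These embeddings may be randomized. Graph-independent functions of an embedding and the query give real similarities $f_q(v)$ for nodes and $g_q(j)$ for relations. We write $u\succ v$ if $(f_q(u),u)>(f_q(v),v)$ lexicographically.

In round $0$, the filter retains its seeds: $s$ and some number, possibly zero, of the $\succ$-highest other nodes. In each round $h=1,\dots,H$, the candidates are the unretained out-neighbors of the *active* nodes. A candidate $u$ has score
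$$
\max_{v\text{ active},\ \sigma_j(v)=u}\ \bigl(f_q(v)+g_q(j)+f_q(u)\bigr).
$$
Its *key* is the pair (score, identifier), ordered lexicographically. The $b_h$ candidates with the largest keys are retained, or all candidates if there are fewer. The *budget* $b$ is a bound on the total number of retained nodes.

In a *frontier* filter, the active nodes are those retained in the preceding round. This is the rule in Section 5 of Shirzad et al. In a *persistent* filter, every retained node stays active, so a rejected candidate can be taken later. The caption of their Figure 2 also admits this reading.

Quotas are *fixed* if the $b_h$ are constants, as in SeedER. *Oracle* quotas, along with the number of seeds, may depend arbitrarily on the graph, the embeddings and the query.

A filter is *$\rho$-local* if $g_q$ depends only on $q$, and $f_q(v)$ depends only on $q$ and the *view* $(\sigma_u(v))_{u\in W_\rho}$. Embeddings of a node's own name are $0$-local. Embeddings from a deterministic $\rho$-layer message-passing GNN are $\rho$-local.

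## 3 Related Work

Limits of dense retrieval have been proved through sign rank (Weller et al., 2025) and through entropy (Shirzad et al., 2026). Ravfogel et al. (2026) give counting bounds for multi-hop recall in transformers, and a construction that stores evaluation trees in embeddings. We use such tables in Proposition B.1. These results do not treat a search that can inspect the graph at query time.

The closest trade-off we know is due to Eden, Indyk and Xu (2022). They show that A\* with consistent labels of length $o(n^\alpha)$ scans $\Omega(n^{1-\alpha})$ nodes on average in some weighted graph. Like them, we use the fact that short labels cannot hold many random facts. In their problem the route is unknown. In ours the query spells it out, so an information argument alone cannot give a lower bound.

Our local model follows Linial (1992), and our expansion estimate is a standard union bound (see Hoory et al., 2006). Matching relations to their position in a query is already done in some retrieval systems, such as that of Ling et al. (2026). Our results quantify what it can save.

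## 4 Failures of filtered expansion

Suppose the query asks for distinct relations $r_1,r_2,\dots$. A natural filter ranks them in that order. At the second hop it must keep the $r_1$-edge in order to reach the $r_2$-edge. At the third it must keep three edges from each of two nodes, and so on. Local embeddings can postpone this growth, but cannot otherwise reduce it.

> **Informal version of Theorem A.1.** Consider $\rho$-local frontier filters with one seed, $L$ rounds and fixed quotas. To retain the answer on every locally tree-like query, the quota at hop $\rho+i$ must be at least
> $$Q_i=\prod_{x=1}^{i}\min\{x,k\}.$$
> These quotas, preceded by $\rho$ quotas equal to one, suffice.

For example, with $\rho=0$ and $k\ge6$, the optimal budgets for five and six hops are $154$ and $874$ nodes.

Embeddings computed from the whole graph are harder to analyze, because they can coordinate the scores of distant nodes. Our argument uses *shadows*: walks that leave the true path and score above it at every step. A filter that keeps the path must keep all its shadows, whatever its quotas. Expansion gives most starting nodes many shadows under any fixed scores. Short embeddings carry too little information about the source to make the true path an exception.

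> **Informal version of Theorem A.2.** Fix $\delta>0$, let $K$ be large, and take a random graph with $n\ge(3k)^{20H}$ and $H\ge L$. Suppose embeddings have average length at most $m$, where $\log_2n\le m\le k^{(1-\delta)L}$. There is a query distribution on which success probability $\delta$ requires, even with oracle quotas,
>
> - $b\ge\exp(\Omega_\delta(K/\log K))$ for frontier filters;
> - $\log_km+\log_Kb\ge(1-\delta)L$ for persistent filters.

When $L\ge k$, the second bound reads $mb\ge k^{(1-\delta)L}$. Up to lower-order factors, $k^L$ is both the size of unfiltered expansion and the length of a table that answers all queries by dense retrieval. A persistent filter can only divide this cost between the two resources.

Appendix B shows that the constant multiplying $L$ in this trade-off is optimal. It also gives frontier filters with $O(\log n)$-bit embeddings, oracle quotas and budget $\exp(O(K\log K\log L))$. In the setting of Theorem A.2 with $\log L=K^{o(1)}$, the optimal frontier budget under oracle quotas is therefore $\exp(K^{1+o(1)})$.

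## 5 Conclusion, Limitations, & Future Work

Similarity-filtered expansion cannot in general supply the reasoning path cheaply. A small change repairs this. If round $h$ uses the relation score $\mathbf 1[j=r_h]$, with $f_q=0$ and all quotas equal to one, then an $L$-clean source needs only $L+1$ retained nodes.

Our bounds concern relation tracing and do not contradict the experiments or theorems of Shirzad et al. The threshold on $K$ in Theorem A.2 is large, and we have not optimized it. The frontier bounds differ by logarithmic factors in the exponent.

One case remains open: frontier filters with constant $k$, fixed quotas and global embeddings. Theorem B.2 shows that a bound exponential in $L$ for that case, at constant success probability, would have to exploit the restriction to fixed quotas.

## References

- T. Eden, P. Indyk, H. Xu. Embeddings and labeling schemes for A\*. ITCS 2022. arXiv:2111.10041.
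- W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.
- S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. *Bull. Amer. Math. Soc.* 43, 2006.
- Z. Ling, Z. Chen, R. X. Xu, M. Sun. Beyond reachability: A relation-semantic reasoning framework for biomedical multi-hop QA. arXiv:2610.19754, 2026.
- N. Linial. Locality in distributed graph algorithms. *SIAM J. Comput.* 21, 1992.
- S. Ravfogel, G. Yehudai, J. Bruna, A. Bietti. Geometric factual recall in transformers. arXiv:2605.12426, 2026.
- H. Shirzad, F. Wenkel, D. Beaini, D. Sutherland, E. Noutahi. SeedER: Seed-Expand-Retrieve for efficient knowledge graph retrieval. arXiv:2605.23753, 2026.
- O. Weller, M. Boratko, I. Naim, J. Lee. On the theoretical limitations of embedding-based retrieval. arXiv:2508.21038, 2025.

# Appendix

## A Hard queries for filtered expansion

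### A.1 Hardness for local embeddings

**Theorem A.1.** *Let $0\le\rho<L$ and $n\ge(3k)^{L+\rho}$. Consider a $\rho$-local frontier filter with the single seed $s$, $H=L$ rounds and fixed quotas. Suppose it retains the answer for every graph and every length-$L$ query whose source is $(L+\rho)$-clean. Then*
$$
b_h\ge1\quad(h\le\rho),\qquad b_{\rho+i}\ge Q_i\quad(1\le i\le L-\rho).
$$
*Some such filter attains all these bounds. The optimal budget is thus $1+\rho+\sum_{i=1}^{L-\rho}Q_i$.*

*Proof.* With a clean source, the candidates in round $h$ are distinct nodes at depth $h$, each with one active in-edge. The frontier sizes satisfy $n_0=1$ and $n_h=\min\{b_h,kn_{h-1}\}$, so they are the same for all graphs and queries under consideration. The answer is retained only if every $v_h$ is retained in round $h$. In particular, $n_h\ge1$.

*Ranking the relations.* Fix $q=(s,r)$. An *environment* is an injection $e:W_{\rho+1}\to[n]\setminus\{s\}$, regarded as the identifiers around a node. It determines the views of that node and its children, and hence the key of each child. Let $\mu_j$ be the smallest key of the $j$-child over all environments, and put
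$$
\operatorname{rank}(j)=|\{j':\mu_{j'}\ge\mu_j\}|.
$$
We claim that
$$
n_{\rho+1}\ge\operatorname{rank}(r_{\rho+1}),\qquad n_h\ge\operatorname{rank}(r_h)\,n_{h-1}\quad(\rho+2\le h\le L).\tag{1}
$$

Fix $h\ge\rho+1$, and let $e$ attain $\mu_{r_h}$. Choose an injection $\psi:W_{L+\rho}\to[n]$ that sends the empty word to $s$ and satisfies
$$
\psi(r_1\cdots r_{h-1}u)=e(u)
$$
whenever $u\in W_{\rho+1}$ and the product does not reduce to the empty word. Set $\sigma_j(\psi(w))=\psi(wj)$ wherever both sides are defined. These partial injections extend to permutations. In the resulting graph $s$ is clean, and $v_{h-1}$ has environment $e$ except possibly for one identifier, which is replaced by $s$.

A node at depth greater than $\rho$ does not have $s$ in its view. If $h\ge\rho+2$, this applies to both endpoints of every edge scored in round $h$. Each candidate of type $j$ then has the key of the $j$-child in some environment, so its key is at least $\mu_j$. The node $v_h$ has key exactly $\mu_{r_h}$. Since $v_h$ is retained, so is every candidate whose type $j$ has $\mu_j\ge\mu_{r_h}$. There are $\operatorname{rank}(r_h)\,n_{h-1}$ such candidates.

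If $h=\rho+1$, the replacement may change $f_q(v_\rho)$, but it does not change the view of any child of $v_\rho$. These children are therefore ordered as in $e$, and at least $\operatorname{rank}(r_h)$ of them are retained. This proves (1).

*Choosing the query.* Put $\gamma_1=n_{\rho+1}$ and $\gamma_i=\lfloor n_{\rho+i}/n_{\rho+i-1}\rfloor$ for $i\ge2$. These numbers do not depend on $q$, and (1) gives $\operatorname{rank}(r_{\rho+i})\le\gamma_i$ for every $q$.

For an integer $0\le c<k$, at most $c$ indices can have $\gamma_i\le c$. Otherwise, choose a query with $c+1$ distinct letters at such indices. The one with the smallest $\mu_j$ has rank at least $c+1$, a contradiction. So the $x$-th smallest of $\gamma_1,\dots,\gamma_i$ is at least $\min\{x,k\}$, and
$$
b_{\rho+i}\ge n_{\rho+i}\ge\gamma_1\cdots\gamma_i\ge Q_i .
$$

*Attaining the bound.* Define the $\rho$-local score
$$
f_q(v)=\begin{cases}-1&\text{if }v=\sigma_u(s)\text{ for a positive word }u,\ |u|\le\rho,\text{ that is not a prefix of }r,\\ 0&\text{otherwise.}\end{cases}\tag{2}
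$$
Give the relations distinct scores in $(0,1)$, decreasing in order of first appearance in $r_{\rho+1},\dots,r_L$, with absent relations last. In a round $h\le\rho$, only $v_h$ has a positive score. In round $\rho+i$, the node scores involved are zero. The best $Q_i=\min\{i,k\}Q_{i-1}$ candidates, where $Q_0=1$, are then exactly those of the best $\min\{i,k\}$ types. One of these types is $r_{\rho+i}$. ∎

### A.2 Hardness for arbitrary embeddings

**Theorem A.2.** *For every $\delta\in(0,1)$ there are $c>0$ and $K_0$ with the following property. Suppose*
$$
K\ge K_0,\qquad H\ge L,\qquad n\ge(3k)^{20H},\qquad \log_2n\le m\le k^{(1-\delta)L}.
$$
*Put $a=\lceil\log_km+\delta L/4\rceil$, $\ell=L-a$ and $\kappa=\min\{k,\ell\}$. Let $\bar r$ consist of the first $\ell$ letters of $1,2,\dots,\kappa,1,2,\dots$. Sample a random graph and an independent query $(s,w\bar r)$, with $(s,w)$ uniform on $[n]\times[k]^a$.*

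*Consider a filter with $H$ rounds, oracle quotas and budget $b$. Suppose that the expected average length of its node embeddings, and the expected length of each relation embedding, are at most $m$. If it retains the answer with probability at least $\delta$, then:*

1. *for a frontier filter, $b\ge\exp(cK/\ln K)$;*
2. *for a persistent filter, $\log_km+\log_Kb\ge(1-\delta)L$.*

In this subsection, asymptotic notation refers to $K\to\infty$ with $\delta$ fixed, uniformly in the other parameters. We may assume $b\le k^L$, since otherwise both conclusions hold. For large $K$ we have $\ell\ge\delta L/2$ and $\delta K/2\le\kappa\le K$.

Write $p_h=v_{a+h}$ for $0\le h\le\ell$. Since $\sigma_w$ is a bijection, $p_0$ is uniform and independent of the graph, the embeddings and $w$.

We generate the graph in two stages. First we sample a random graph on $n$ *positions*, called the *shape*. Then we assign identifiers to the positions by an independent uniform bijection $\pi$. The *record* of a position is its identifier together with its embedding.

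Let $\operatorname{Ent}$ denote entropy in bits. A random string $X$ satisfies $\operatorname{Ent}(X)\le2\,\mathbb E|X|+1$ (Shirzad et al., 2026, Lemma C.3). Consider a uniform position that is independent of the shape, $\pi$ and the embeddings. Even under conditioning, its record has average entropy at most $2m+1+\log_2n\le4m$. The same bound holds for each relation embedding.

**Definition A.3 (Shadows).** An edge $(v',j',u')$ *dominates* an edge $(v,j,u)$ if $v'\succeq v$, $g_q(j')\ge g_q(j)$ and $u'\succ u$.

Fix a length $t$. A pair $(i,u)$ with $0\le i<\kappa$ and $u\in[\kappa]^t$ defines a walk $p'_0=p_i$, $p'_x=\sigma_{u_x}(p'_{x-1})$. The pair is a *shadow* if there are $i<h_1<\dots<h_t\le\ell$ such that the $x$-th edge of this walk dominates $(p_{h_x-1},\bar r_{h_x},p_{h_x})$ for every $x$. For frontier filters we also require $h_x=i+x$.

A dominating edge gives a strictly larger key. Its score is at least as large, and equal scores force $f_q(u')=f_q(u)$ and hence $u'>u$.

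We use the following parameters, where $\gamma=\delta/20000$ and $\varepsilon=(\delta/64)^2$:
$$
\begin{array}{lll}
\text{frontier:}& t=\lfloor\gamma\kappa/\ln^2\kappa\rfloor,& M=\kappa^{t/10};\\[2pt]
\text{persistent:}& t=\lfloor(1-\delta/8)\ell\rfloor,& M=(\varepsilon^2\kappa/4)^t.
\end{array}\tag{3}
$$

*Proof of Theorem A.2.* Lemmas A.4–A.7 are proved below. By Lemma A.6, the following event $\mathcal E$ has probability $1-o(1)$: the node $p_0$ is $2H$-clean, and every $u\in W_{2H}$ for which $\sigma_u(p_0)$ is a seed begins with $w_a^{-1}$.

*Step 1: descendants of $p_0$ can be entered in only one way.* Assume $\mathcal E$, and let $y=\sigma_u(p_0)$ with $u$ positive and $1\le|u|\le\ell$. We claim that $y$ is not a seed, and that any edge from an active node to $y$ is the last edge of the walk $u$.

Suppose $y$ is a seed or the target of such an edge. Then $y=\sigma_{u'}(z)$ for a seed $z$ and a positive word $u'$ of length at most $H$. Here $u'$ is empty in the first case and ends with the edge's type in the second. Thus $z=\sigma_{uu'^{-1}}(p_0)$. Unless $u$ is a suffix of $u'$, the reduced form of $uu'^{-1}$ begins with a positive letter, contrary to $\mathcal E$. So $u'$ is nonempty and has the same last letter as $u$. A node has only one in-edge of each type, which proves the claim.

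*Step 2: shadows are retained.* Assume $\mathcal E$ and that the answer is retained. By Step 1, the nodes $p_0,\dots,p_\ell$ are retained in strictly increasing rounds. For a frontier filter these rounds are consecutive. Fix a shadow.

For a frontier filter, we show by induction that $p'_x$ and $p_{i+x}$ are retained in the same round. When $p_{i+x}$ is retained, $p'_{x-1}$ is active for the first time. By Step 1, $p'_x$ has not been retained earlier, so it is a candidate. Its key exceeds that of $p_{i+x}$, so it is retained too.

For a persistent filter, we show that $p'_x$ is retained no later than $p_{h_x}$. When $p_{h_x}$ is retained, $p'_{x-1}$ is already active. So $p'_x$ either has been retained or is a candidate with a larger key.

For each $i$, distinct words $u$ have distinct endpoints, because $p_0$ is clean. In either case there are therefore at most $\kappa b$ shadows.

*Step 3: a small sample often contains a shadow.* Independently of everything else, sample
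$$
N=\bigl\lceil(8/\delta)\,\kappa^{t+1}/M\bigr\rceil\le(16/\delta)\,\kappa^{t+1}/M
$$
independent uniform pairs $(i,u)$. Let $Y$ consist of the relation embeddings and the records of $p_0,\dots,p_\ell$ and of all nodes on the sampled walks.

In the frontier case, $t=o(L)$. In the persistent case, $\kappa^t/M\le(4/\varepsilon^2)^L$. In both cases, the number of items in $Y$ is $k+\ell+1+Nt=k^{o(L)}$, which is at most $k^{\delta L/8}$ for large $K$.

Condition on the shape, the position of $p_0$ and the sample. For $w'\in[k]^a$, let $A_{w'}(Y)$ be the set of identifiers $s'$ such that no sampled pair is a shadow under the similarities for the query $(s',w'\bar r)$. In this definition the path $p_0,\dots,p_\ell$ stays fixed, and only the similarities change. The set is determined by $Y$.

We first bound its unconditional expected size. For a fixed graph, embeddings, $s'$ and $w'$, the similarities are fixed and $p_0$ is uniform. By Lemmas A.5(b) and A.7, there are at least $M$ shadows except with probability $\delta/8+o(1)$. When there are, the sample misses all of them with probability at most $e^{-8/\delta}\le\delta/8$. Hence
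$$
\mathbb E|A_{w'}(Y)|/n\le\delta/4+o(1).
$$

For the actual query, the sample has no shadow exactly when the identifier of position $\sigma_w^{-1}(p_0)$ lies in $A_w(Y)$. If $p_0$ is $2H$-clean, the $k^a$ positions $\sigma_{w'}^{-1}(p_0)$ are distinct, and $k^{2a}\le n$. Apply Lemma A.4 to these positions, average over the conditioning, and divide by $k^a\ge mk^{\delta L/4}$. This gives
$$
\Pr(\text{no sampled shadow})\le\frac{4mk^{\delta L/8}+1}{k^a}+\frac\delta2+o(1)=\frac\delta2+o(1).
$$

*Step 4: counting.* For large $K$, with probability at least $\delta/4$ the event $\mathcal E$ holds, the answer is retained, and the sample contains a shadow. The sample is independent of the filter's run. By Step 2, the same probability is therefore at most $N\kappa b/\kappa^{t+1}$. Consequently
$$
b\ge\frac{\delta^2M}{64\kappa}.
$$

For frontier filters, (3) gives $\ln b\ge(t/10)\ln\kappa-O(\ln\kappa)=\Omega(K/\ln K)$.

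For persistent filters, $\log_K(\varepsilon^2\kappa/4)=1-o(1)$, so
$$
\log_Kb\ge\ell-\delta L/8-o(L)\ge L-\log_km-3\delta L/8-o(L).
$$
This implies the second conclusion for large $K$. ∎

**Lemma A.4 (Few bits constrain few identifiers).** *Let $S$ be a fixed set of positions with $|S|^2\le n$, let $\pi$ be uniform, and let $Y$ be any discrete random variable. For sets $A_p(Y)\subseteq[n]$,*
$$
\sum_{p\in S}\Pr\bigl(\pi(p)\in A_p(Y)\bigr)\le\operatorname{Ent}(Y)+1+\frac2n\sum_{p\in S}\mathbb E|A_p(Y)|.
$$

*Proof.* Let $X=\pi|_S$. At least half of all maps $S\to[n]$ are injective, so
$$
\operatorname{Ent}(X\mid Y)\ge|S|\log_2n-1-\operatorname{Ent}(Y).
$$
Given $Y=y$, let $Z(\xi)$ count the $p\in S$ with $\xi(p)\in A_p(y)$. Gibbs' inequality gives
$$
\mathbb E[Z(X)\mid Y=y]+\operatorname{Ent}(X\mid Y=y)\le\log_2\sum_{\xi\in[n]^S}2^{Z(\xi)}=\sum_{p\in S}\log_2\bigl(n+|A_p(y)|\bigr).
$$
Average over $y$ and use $\log_2(1+x)\le2x$. ∎

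**Lemma A.5 (Random graphs).** *The following hold in a random graph.*

*(a) Let $z_1,\dots,z_R$ be independent uniform nodes, and suppose $P=R(3k)^x\le n/2$. The nodes $\sigma_u(z_i)$, for $u\in W_x$ and $i\le R$, are distinct except with probability at most $2P^2/n$.*

*(b) For nonempty $J\subseteq[\kappa]$, put $\theta_J=48\ln\kappa/|J|$. With probability $1-o(1)$, for every such $J$ and every set $B$ with $|B|\ge\theta_Jn$, fewer than $\theta_Jn$ nodes $v$ satisfy*
$$
|\{j\in J:\sigma_j(v)\in B\}|<|J||B|/(2n).
$$

*Proof.* For (a), reveal the nodes in order of word length. Until the first repetition, each new value is uniform on at least $n-P$ possibilities. It repeats an earlier value with probability at most $P/(n-P)$. Sum over the at most $P$ values.

For (b), fix $J$ and sets $A,B$ of densities $\alpha,\beta\ge\theta_J$. The number of edges from $A$ to $B$ with types in $J$ is a sum of independent hypergeometric variables, with mean $|J|\alpha\beta n$. Each has moment generating function at most that of the corresponding binomial (Hoeffding, 1963, Theorem 4). By the Chernoff bound, the sum is below half its mean with probability at most
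$$
\exp(-|J|\alpha\beta n/8)\le\exp(-6n\max\{\alpha,\beta\}\ln\kappa).
$$
Since $\alpha,\beta\ge1/\kappa$, there are at most $\exp(4n\max\{\alpha,\beta\}\ln\kappa)$ pairs of sets of these sizes. Summing over sizes and $J$ bounds the failure probability by $2^\kappa n^2e^{-n/\kappa}=o(1)$. If (b) failed, taking $A$ to be the set of exceptional nodes would give such a pair. ∎

**Lemma A.6 (Dense seeds give no shortcut).** *The event $\mathcal E$ has probability $1-o(1)$.*

*Proof.* Put $\Lambda=(3k)^H$, so $n\ge\Lambda^{20}$ and $b\le\Lambda$. By Lemma A.5(a), $p_0$ is $2H$-clean with probability $1-o(1)$. In that case the only word in $W_{2H}$ leading from $p_0$ to $s$ is $w^{-1}$, which begins with $w_a^{-1}$. Every other seed is among the $b$ highest nodes, so it suffices to consider those nodes.

Let $\mathcal P$ be the set of pairs $(w',u)\in[k]^a\times W_{2H}$ for which $w'u$ is reduced. Then $|\mathcal P|\le k^a\Lambda^2$. For a node $z$, let $C(z)$ count the pairs in $\mathcal P$ such that $z$ is among the $b$ highest nodes for the query $(\sigma_{w'u}^{-1}(z),w'\bar r)$.

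Call $u\in W_{2H}$ a *violation* if it does not begin with $w_a^{-1}$ and $\sigma_u(p_0)$ is among the $b$ highest nodes. Each $\sigma_{w'u}$ is a bijection, so the expected number of violations is $k^{-a}\,\mathbb EC(z)$ for uniform $z$.

Sample $R=\Lambda^4$ independent uniform positions $z_1,\dots,z_R$, and let $Y$ consist of their records. Condition on these positions and the shape. By Lemma A.5(a) with $x=3H$, except with probability $2\Lambda^{-6}$, the positions $\sigma_{w'u}^{-1}(z_i)$ are distinct over all $i$ and all $(w',u)\in\mathcal P$. There are at most $\Lambda^7$ of them.

To the position indexed by $(i,w',u)$, assign the set of $s'$ for which $z_i$ is among the $b$ highest of $z_1,\dots,z_R$ under the query $(s',w'\bar r)$. This set is determined by $Y$. For each $(w',u)$, the sizes of these sets sum over $i$ to at most $bn$.

A sampled node among the $b$ highest overall is also among the $b$ highest in the sample. Lemma A.4 therefore gives, after averaging,
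$$
R\,\mathbb EC(z)\le4mR+1+2b|\mathcal P|+2\Lambda^{-6}R|\mathcal P|.
$$
Thus $k^{-a}\,\mathbb EC(z)\le5m/k^a+2/\Lambda+2/\Lambda^4=o(1)$. ∎

**Lemma A.7 (Most paths have many shadows).** *Fix a graph with the property in Lemma A.5(b), and fix arbitrary node and relation similarities. Let $p_0$ be uniform, and let $p_1,\dots,p_\ell$ follow $\bar r$. For large $K$ and the parameters (3), there are at least $M$ shadows with probability at least $1-\delta/8$.*

*Proof.* Rank the letters in $[\kappa]$ by decreasing similarity, breaking ties arbitrarily. Let $T(y)$ be the set of the $\lceil yn\rceil$ highest nodes. Note that every $p_h$ is uniform.

*Frontier filters.* We first find a stretch of hops containing few highly ranked letters. Give the letter of rank $d$ the weight $48\ln\kappa/d$. The first $\kappa$ hops use each letter once, so their total weight is at most $96\ln^2\kappa$. They contain at least $\kappa/(2t)$ disjoint intervals of length $t$. One interval $i+1,\dots,i+t$ therefore has weight $\omega\le192\gamma$.

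For $1\le x\le t$, let $J_x$ be the set of letters ranked at least as high as $\bar r_{i+x}$. Put $\theta_x=\theta_{J_x}$ and $\theta_{t+1}=0$, so $\sum_x\theta_x=\omega$. Define
$$
\alpha_x=4(\theta_x+\theta_{x+1}),\qquad\beta_x=\max\{\alpha_x,\kappa^{-1/4}\}.
$$
Both are less than one.

Next we remove dead ends, working backwards from $D_t=\varnothing$. Let $D_{x-1}$ contain each node that, for some $y\in\{\alpha_x,\beta_x\}$, has fewer than $|J_x|y/4$ letters in $J_x$ leading into $T(y)\setminus D_x$. We claim that $|D_x|\le2\theta_{x+1}n$. If this holds for $x$, then for both values of $y$,
$$
|T(y)\setminus D_x|\ge yn/2\ge\theta_xn.
$$
Two applications of Lemma A.5(b) give $|D_{x-1}|\le2\theta_xn$, as required.

Consider the event that:

- $p_i\notin D_0$;
- $p_{i+x}\notin T(\alpha_x)$ for every $1\le x\le t$;
- at most $t/4$ of these indices $x$ have $p_{i+x}\in T(\kappa^{-1/4})$.

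By a union bound and Markov's inequality, it fails with probability at most
$$
2\omega+(8\omega+t/n)+4(\kappa^{-1/4}+1/n)\le1920\gamma+o(1)\le\delta/8.
$$

On this event, set $y_x=\beta_x$ if $p_{i+x}\notin T(\kappa^{-1/4})$, and $y_x=\alpha_x$ otherwise. Then $p_{i+x}\notin T(y_x)$. Every walk from $p_i$ whose $x$-th step uses a letter of $J_x$ and lands in $T(y_x)\setminus D_x$ is a shadow. The number of such walks is at least
$$
\prod_{x=1}^t\frac{|J_x|y_x}{4}.
$$
Every factor is at least $|J_x|\theta_x\ge1$. The sizes $|J_x|$ are distinct, so at most $\sqrt\kappa$ of them are below $\sqrt\kappa$. Hence at least $3t/4-\sqrt\kappa\ge t/2$ factors are at least $\kappa^{1/4}/4\ge\kappa^{1/5}$. The product is at least $\kappa^{t/10}=M$.

*Persistent filters.* Let $J$ be the set of the best $\lceil\varepsilon\kappa\rceil$ letters, and let $T=T(\varepsilon)$. For large $K$ we have $\theta_J\le\varepsilon/2$. Put $D_t=\varnothing$, and let $D_{x-1}$ contain the nodes with fewer than $|J|\varepsilon/4$ letters in $J$ leading into $T\setminus D_x$. Backward induction with Lemma A.5(b) gives $|D_x|\le\varepsilon n/2$.

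Call hop $h$ *low* if $\bar r_h\notin J$ and $p_{h-1},p_h\notin T$. The expected number of hops that are not low is at most
$$
|J|\lceil\ell/\kappa\rceil+2\ell|T|/n\le8\varepsilon\ell.
$$
Since $8\sqrt\varepsilon=\delta/8$, there are at least $t$ low hops except with probability $\sqrt\varepsilon$.

Let $i+1\le\kappa$ be the first hop whose letter is outside $J$. Except with probability $4\varepsilon+\varepsilon/2$, this hop is low and $p_i\notin D_0$. The total failure probability is at most $6\sqrt\varepsilon\le\delta/8$.

Outside these failures, take $h_1=i+1,h_2,\dots,h_t$ to be the first $t$ low hops. Consider a walk from $p_i$ whose $x$-th step uses a letter of $J$ and lands in $T\setminus D_x$. Its first edge shares its source with hop $h_1$ and dominates that hop. Each later edge has both endpoints in $T$, so it dominates every low hop. All these walks are shadows, and there are at least $(|J|\varepsilon/4)^t\ge M$ of them. ∎

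The proof uses the form of the score only to show that a dominating edge gives a larger key. Theorem A.2 therefore also holds if the three similarities are combined with arbitrary positive weights, even weights that vary between rounds.

## B Filters that approach the lower bounds

### B.1 Trading embedding length for budget

**Proposition B.1.** *Let $L\ge2$, $n\ge k$ and $0\le\rho\le L$. There is a filter, of either kind, with one seed, $L$ rounds, fixed quotas and*
$$
m\le2k^\rho\lceil\log_2n\rceil,\qquad b\le\rho+2K^{L-\rho},
$$
*that retains the path whenever the source is $L$-clean.*

*Proof.* Each relation stores its index. Node $v$ stores $\sigma_u^{-1}(v)$ for all positive words $u$ of length at most $\rho$, which determines the score (2).

Choose a set $\Sigma$ of $K$ letters containing those of $r$, and put $g_q=\mathbf 1_\Sigma$. Use quota $1$ in rounds $h\le\rho$, and quota $K^i$ in round $\rho+i$. The largest possible score is $1$. In a round $h\le\rho$, only $v_h$ attains it. In round $\rho+i$, it is attained exactly by the $K^i$ children, with types in $\Sigma$, of the nodes retained in the preceding round. These include $v_{\rho+i}$. ∎

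When $\log n=k^{o(L)}$, this gives $\log_km+\log_Kb\le(1+o(1))L$ for every $\rho$, matching the second part of Theorem A.2.

### B.2 Clearing the frontier with oracle quotas

A frontier filter discards the candidates it rejects. The next construction uses this to remove all competing branches in two rounds. The first round keeps only large identifiers, and the second keeps only children of small ones.

**Theorem B.2.** *Let $L\ge2$, $\eta\in(0,1)$ and $\tau=\lceil9k\ln(L/\eta)\rceil$. There is a frontier filter with one seed, $L$ rounds, oracle quotas and randomized $O(\log n)$-bit embeddings with the following property. For every graph and every query with an $(L+1)$-clean source, with probability at least $1-\eta$ it retains the path using at most $1+Lk^{6\tau}$ nodes.*

*Proof.* Mark each node independently with probability $1/(3k)$. Call a node *special* if it is marked and none of its in-neighbors is marked. Treat identifiers as positive integers, put $g=0$, and define
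$$
f(v)=\begin{cases}
v&\text{if }v\text{ is special},\\
-2\max\{p:p\text{ is a special in-neighbor of }v\}&\text{if }v\text{ has such an in-neighbor},\\
0&\text{otherwise.}
\end{cases}
$$
Node $v$ stores $f(v)$. An edge leaving a special node $p$ has score at most $-p$. An edge with positive score must enter a special node $u$, and its score is then at most $u$. In round $h$, the oracle chooses the smallest quota that retains $v_h$.

For $1\le h<L$, call $h$ a *reset* if $v_h$ is the only marked node among the in-neighbors of $v_{h-1}$, $v_h$ and $v_{h+1}$. At a reset,
$$
f(v_{h-1})=0,\qquad f(v_h)=v_h,\qquad f(v_{h+1})=-2v_h.
$$
The true edge in round $h$ has score $v_h$. That round therefore retains only special nodes with identifiers at least $v_h$. The true edge in round $h+1$ has score $-v_h$, while every edge from another active node has a smaller score. So round $h+1$ retains only children of $v_h$, and round $h+i$ retains at most $k^i$ nodes.

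The source is clean, so distinct path nodes have disjoint sets of $k$ in-neighbors. Each $h$ is a reset with probability
$$
\frac1{3k}\Bigl(1-\frac1{3k}\Bigr)^{3k-1}\ge\frac1{9k},
$$
and these events are independent for disjoint triples $\{h-1,h,h+1\}$.

Divide the rounds into consecutive blocks of length $3\tau$. A complete block has no reset with probability at most $e^{-\tau/(9k)}\le\eta/L$. With probability at least $1-\eta$, every complete block has a reset. Each round then comes at most $6\tau$ rounds after an earlier reset or after the start, so it retains at most $k^{6\tau}$ nodes. ∎

Use Theorem B.2 with constant $\eta$ when $k\le L$, and Proposition B.1 with $\rho=0$ when $k>L$. Under the distribution in Theorem A.2, the source is $(L+1)$-clean with probability $1-o(1)$. This gives the frontier budget $\exp(O(K\log K\log L))$ stated in Section 4.
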